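# Critical Value Functions and the Heat Equation, with an Application to Conditional Tests of Predictability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression with a persistent predictor, similar tests can be built by conditioning or from linear combinations of likelihood ratios. This paper asks whether the first method is a special case of the second, and what is lost if it is not. The likelihood ratios solve two heat equations. As a consequence, the critical value functions of Moreira and Mourão converge to a smooth limit that gives an exactly similar test. It also follows that a smooth, curved boundary of an admissible test must satisfy two explicit differential equations. The optimal conditional test of Jansson and Moreira violates them whenever the innovations are correlated. Another exactly similar test then has strictly higher power at every alternative. This holds at every level, for every sample size of at least four, and in the local-to-unity limit.

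## 1. Introduction

When the null distribution of a statistic depends on a nuisance parameter, the critical value can be made to depend on the data. The classical device is a conditional quantile. For predictive regressions it leads to the uniformly most powerful conditionally unbiased (UMPCU) test of Jansson and Moreira (2006). Moreira and Mourão (2016) use instead a critical value function (CVF) that combines null likelihood ratios on a grid of autoregressive roots.

Numerical work by Moreira and Mourão, and by Elliott, Müller and Watson (2015), finds that the UMPCU test has low power. These comparisons leave open whether the loss is the price of exact similarity. A test that dominates an exactly similar test must itself be exactly similar at every root, and a numerical comparison cannot verify this.

This paper asks which tests can be obtained as limits of likelihood ratio combinations, and whether the conditional test is among them. We first show that the CVF converges as the grid is refined. We then give two differential equations for the boundary of a rejection region. If they hold, an analytic boundary is locally the zero set of a limit of likelihood ratio combinations. If either fails at a single point, we construct a strictly better test. The main result is that the UMPCU test is admissible if and only if the innovations are uncorrelated.

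Several ingredients are classical. Wijsman (1958) constructs similar tests by applying a differential operator to a compactly supported function; see also Linnik (1968). His perturbations need a rejection probability strictly between zero and one. Our main step is to carry out such a perturbation across the boundary of a nonrandomized test. The link between Gaussian likelihood mixtures and the heat equation appears in Robbins and Siegmund (1970). Lehmann and Scholz (1992) review efficiency losses from conditioning in other problems. The complete classes of Birnbaum (1955) and Matthes and Truax (1967) concern full exponential families, whereas our family is curved.

Closer to our setting, Moreira and Moreira (2013) approximate the power of an optimal, possibly randomized, similar test by tests with finitely many constraints. Theorem 1 adds convergence of the CVF itself and a nonrandomized limit. Ketz, McCloskey and Scherer (2025) check approximate optimality numerically on a discretized alternative. We know of no earlier result that settles the admissibility of the UMPCU test.

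Section 2 sets up the model and derives the limiting CVF and the boundary equations. Section 3 applies these equations to the conditional test. Section 4 concludes. Appendices A and B contain the proofs.

## 2. Inference Based on Likelihood Ratios

The model is
$$y_t=\mu_y+\beta x_{t-1}+\epsilon^y_t,\qquad x_t=\gamma x_{t-1}+\epsilon^x_t,\qquad t=1,\dots,T,$$
with $x_0=0$ and $T\ge4$. The innovations are i.i.d. normal with a known covariance matrix and correlation $\rho\in(-1,1)$. We scale the data so that $\operatorname{Var}(\epsilon_t^x)=\operatorname{Var}(\epsilon^y_t\mid\epsilon^x_t)=1$, and put $\delta=\rho/\sqrt{1-\rho^2}$. We test $H_0:\beta\le0$ against $H_1:\beta>0$ at level $\alpha\in(0,1)$, using tests that are invariant to translations of $y$.

Let $x^\mu_{t-1}$ be the demeaned regressor, and define
$$A=\sum x_{t-1}x_t,\quad B=\sum x_{t-1}^2,\quad U=\sum x^\mu_{t-1}(y_t-\delta x_t),\quad C=\sum (x^\mu_{t-1})^2 .$$
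The likelihood ratio of the maximal invariant with respect to $\mathbb P_{0,0}$ is
$$\ell_{\beta,\gamma}=\exp\{\gamma A-\tfrac12\gamma^2B+\lambda U-\tfrac12\lambda^2C\},\qquad\lambda=\beta-\delta\gamma. \tag{2.1}$$

We write $T=\infty$ for the local-to-unity limit experiment of Jansson and Moreira (2006), in which $\beta$ and $\gamma$ are local parameters. Formula (2.1) continues to hold. Under $\mathbb P_{0,0}$,
$$A=\tfrac12\{W(1)^2-1\},\quad B=\int_0^1W^2,\quad U=\int_0^1W^\mu\,dW_y,\quad C=\int_0^1(W^\mu)^2,$$
where $W$ and $W_y$ are independent Wiener processes and $W^\mu=W-\int_0^1 W$.

A test $\phi'$ *strictly dominates* $\phi$ if $E_{\beta,\gamma}(\phi'-\phi)$ is positive for $\beta>0$, zero for $\beta=0$ and negative for $\beta<0$, for every real $\gamma$. The test $\phi$ is then inadmissible, also when $\gamma$ is restricted to a subset of the line.

Every likelihood ratio, and hence every linear combination $h$ of them, solves
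$$L_1h:=h_B+\tfrac12h_{AA}=0,\qquad L_2h:=h_C+\tfrac12h_{UU}=0. \tag{2.2}$$
At $\beta=0$ we have $\ell_{0,\gamma}=\exp(\gamma S-\gamma^2K/2)$, where $S=A-\delta U$ and $K=B+\delta^2C$.

### 2.1 The Limiting Critical Value Function

Fix $T<\infty$ and let $\psi=\sum x^\mu_{t-1}y_t/\sqrt{(1+\delta^2)C}$ be the t-statistic. Let $\Gamma_n$ be finite grids that become dense in a compact interval $\Gamma$ of positive length. Let $\nu_n\to\nu$ weakly be probability measures on $\Gamma$, and write $\ell_\nu=\int\ell_{0,\gamma}\,d\nu(\gamma)$. The test of Moreira and Mourão (2016) is
$$\phi_n=1\{\psi>\kappa_n(S,K)\},\qquad \kappa_n=\sum_{\gamma\in\Gamma_n}k_\gamma\,\ell_{0,\gamma}/\ell_{\nu_n},$$
where the multipliers are chosen so that $E_{0,\gamma}\phi_n=\alpha$ on $\Gamma_n$.

**Theorem 1.** *The functions $\kappa_n$ converge, locally uniformly and with all derivatives, to a function $\kappa$ on $\mathbb R\times(0,\infty)$ that does not depend on the grids. The product $h=\kappa\ell_\nu$ solves $h_K+\frac12h_{SS}=0$. The test $1\{\psi>\kappa(S,K)\}$ has rejection probability $\alpha$ at $\beta=0$ for every real $\gamma$.*

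**Comment:** Moreira and Mourão report rejection rates near $\alpha$ even for roots outside the range of their grid. In the limit these rates equal $\alpha$.

### 2.2 The Boundary Equations

Write $s=(A,B,C)$, and let $p$ be the density of $(s,U)$ under $\mathbb P_{0,0}$.

**Assumption B:** Near a point $(s_0,u(s_0))$, the test equals $1\{U>u(s)\}$ and $p$ is bounded away from zero. The function $u$ is smooth, and $u_Au_{AA}\ne0$ at $s_0$.

Define, in turn,
$$P=u_Au_C-\frac{u_B+\frac12u_{AA}}{u_A},\qquad Q=2u_Au_{AC}-\frac{P_A+P^2}{2},\qquad R=\frac{P_B-u_A^2P_C-Q_A}{2u_Au_{AA}},$$
$$\Omega_1=R_A-P_C,\qquad \Omega_2=R_B-(Q+u_A^2R)_C .$$
The *boundary equations* are $\Omega_1=\Omega_2=0$. They involve neither the density $p$ nor the level.

**Theorem 2.** *Let $T\le\infty$ and let $\phi$ satisfy Assumption B.*

*(a) If $\Omega_1(s_0)\neq0$ or $\Omega_2(s_0)\ne0$, then $\phi$ is strictly dominated.*

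*(b) Suppose that $u$ is real analytic and $\Omega_1=\Omega_2=0$ near $s_0$. Then $\phi=1\{h>0\}$ near $(s_0,u(s_0))$, where $h$ is a uniform limit of finite linear combinations of the $\ell_{\beta,\gamma}$.*

Thus, wherever its boundary is analytic and curved, an admissible test compares one combination of likelihood ratios with another, up to taking limits.

**Comment:** The test constructed in part (a) differs from $\phi$ only in a small neighborhood of the point, where it is randomized. For $T<\infty$ no external randomization is needed. The residual sum of squares from regressing $y_t-\delta x_t$ on $(1,x_{t-1})$ is $\chi^2_{T-2}$ and independent of $(s,U)$, so it can serve this purpose.

## 3. Application: The Conditional Test

Given $(S,B,C)$, the law of $U$ is a one-parameter exponential family in $\beta$. The UMPCU test rejects when $U$ exceeds its conditional $1-\alpha$ quantile under $\beta=0$.

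**Theorem 3.** *Let $4\le T\le\infty$ and $0<\alpha<1$. If $\rho\ne0$, the UMPCU test is strictly dominated. If $\rho=0$, it is admissible.*

By the Neyman–Pearson lemma, the UMPCU test weakly dominates every test whose conditional rejection probability given $(S,B,C)$ equals $\alpha$ at $\beta=0$. For $\rho\neq0$, all of these tests are therefore inadmissible.

Replacing $(y,\phi,\alpha)$ by $(-y,1-\phi,1-\alpha)$ changes the sign of $\delta$ and preserves domination. So take $\delta>0$. The UMPCU test then rejects for large $A=S+\delta U$. Under $\beta=0$, the conditional density of $A$ given $(S,B,C)$ is proportional to
$$p(A\mid B,C)\exp\{-(A-S)^2/(2\delta^2C)\}. \tag{3.1}$$
This family has a strictly monotone likelihood ratio in $S$. For fixed $s$, the conditional p-value is therefore strictly decreasing in $U$. The test rejects when $U>u(s)$, where $u(s)$ is the value at which the p-value equals $\alpha$.

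We evaluate $\Omega_1$ by expanding $u$ in a small variable $x$, which is either $1/A$ or $A+\frac12$. The symbol $O(x^j)$ denotes $x^j$ times a function of $(x,B,C)$ that is smooth up to $x=0$, locally in $(B,C)$. The expansions can thus be differentiated.

### 3.1 Finite-Sample Theory

**Proposition 1.** *Let $4\le T<\infty$ and $B/T<C<B$. As $A\to\infty$,*
$$u=-\frac{\delta C}{v}A+u_0(B,C)-\frac{\delta(T-3)C}{A}+O(A^{-2}),\qquad v=\frac{\{\sqrt{T(B-C)}+\sqrt{(T-2)(TC-B)}\}^2}{(T-1)^2}.$$
*Moreover, $\Omega_1=c(B,C)A^3+O(A^2)$, where $c$ is not identically zero.*

The t-test with a CVF does not escape inadmissibility either. The reason is simpler: $\psi$ is not a function of the sufficient statistics.

**Proposition 2.** *Let $5\le T<\infty$ and $\rho\ne0$. For every continuous function $\kappa$, the test $1\{\psi>\kappa(S,K)\}$ is strictly dominated.*

### 3.2 Asymptotic Theory

**Proposition 3.** *Let $T=\infty$ and $0<C<B$. Let $k/\delta$ be the $1-\alpha$ quantile of the Gamma$(\frac12,1)$ law. As $a=A+\frac12\downarrow0$,*
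$$u=\frac{kC}{a}+u_0(B,C)+O(a),\qquad \Omega_1=\frac{5kC}{4a^2}\,\frac{\partial^2u_0}{\partial C^2}+O(a^{-1}),$$
*and $\partial^2u_0/\partial C^2$ is not identically zero.*

**Comment:** For $T=\infty$ the dominating test is continuous outside a null set. Apply it to the sample statistics $(A-B)/T$, $(U+\delta C)/T$, $B/T^2$ and $C/T^2$, under slope $\beta/T$ and root $1+\gamma/T$. By the continuous mapping theorem, it is asymptotically similar and has strictly higher local asymptotic power than the UMPCU test at every $\beta>0$ and every $\gamma$. This uses only weak convergence of the four statistics, so normality is not needed.

## 4. Conclusion and Extensions

The heat equations (2.2) ensure that the CVF method has an exactly similar limit. They also restrict the boundaries of admissible tests. With correlated innovations, the conditional quantile violates these restrictions. Part of the power loss of the UMPCU test can therefore be recovered at all alternatives at once, without giving up exact similarity or unbiasedness.

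The proofs do not quantify the gain, and the local modification used here may yield a small one. Finding the largest uniform gain remains open. Theorem 2 uses only the form (2.1), so it also applies when the regression includes a time trend. We have not evaluated the boundary equations in that model.

## Appendix A: Proofs for Section 2

For $T<\infty$, put $N=T-1$ and $z=(x_1,\dots,x_N)$. Let $\bar z=T^{-1}\sum z_t$ and $q(z)=\sum_{t=2}^Nz_{t-1}z_t$. Then $B=|z|^2$, $B-C=T\bar z^2$, and
$$A=q(z)+z_Nx_T,\qquad \sqrt{(1+\delta^2)C}\;\psi=U+\delta(A-B+C-\bar zx_T). \tag{A.1}$$
Under $\mathbb P_{0,0}$, $z$ is standard normal. Given $z$, the variables $x_T\sim\mathcal N(0,1)$ and $U\sim\mathcal N(0,C)$ are independent.

**Proof of Theorem 1.** Given $z$, the pair $(S,\psi)$ is an affine function of $(x_T,U)$. It is invertible when $z_N+\delta^2(z_N-\bar z)\ne0$, which holds almost surely. Also, $K$ is a positive definite quadratic form in $z$. So $(S,K,\psi)$ has a density that is locally bounded away from zero on $\mathbb R\times(0,\infty)\times\mathbb R$.

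Let $E_n$ and $E_\nu$ denote expectations under the mixtures of $\mathbb P_{0,\gamma}$ by $\nu_n$ and $\nu$. If a test $\phi'$ has rejection probability $\alpha$ on $\Gamma_n$, then $E_n\kappa_n(\phi_n-\phi')=0$. Hence
$$E_n\psi(\phi_n-\phi')=E_n|\psi-\kappa_n|\,|\phi_n-\phi'|. \tag{A.2}$$
By Cauchy–Schwarz, $|\psi|$ is at most the length of the demeaned vector $y$, whose null law is free of $\gamma$. So $E_n\psi^2$ is bounded. Taking $\phi'=\alpha$ in (A.2) shows that $E_n|\kappa_n|=E_{0,0}|\kappa_n\ell_{\nu_n}|$ is bounded.

The functions $\kappa_n\ell_{\nu_n}$ thus solve $h_K+\frac12h_{SS}=0$ and are bounded in $L^1_{\rm loc}$. By the interior estimates for the heat equation, every subsequence has a further subsequence that converges locally with all derivatives to a solution $h$. Along it, $\kappa_n\to\kappa=h/\ell_\nu$ and $\phi_n\to\phi=1\{\psi>\kappa\}$ almost surely.

Since $\mathbb P_{0,\gamma}$ is continuous in total variation, $E_{0,\gamma}\phi=\alpha$ on $\Gamma$. This rejection probability is real analytic in $\gamma$, so it equals $\alpha$ on $\mathbb R$.

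Finally, let $\phi'$ be any similar test. Passing to the limit in (A.2), with Fatou's lemma on the right, gives
$$E_\nu\psi(\phi-\phi')\ge E_\nu|\psi-\kappa|\,|\phi-\phi'|.$$
So $\phi$ is the almost surely unique maximizer of $E_\nu\psi\phi$ among similar tests. The density above is positive and $\kappa$ is continuous, so this determines $\kappa$. All subsequences and all grids therefore give the same limit. ∎

The first lemma is a version of Wijsman's device.

**Lemma A.1.** *Let $\bar\phi=E(\phi\mid s,U)$. If $p\bar\phi$ and $p(1-\bar\phi)$ are bounded away from zero on an open ball, then $\phi$ is strictly dominated.*

*Proof.* Take a smooth nonzero $G\ge0$ supported in the ball. For small $\eta>0$, the function $\phi'=\bar\phi-\eta(G_U+\delta G_A)/p$ is a test. Since $(\partial_U+\delta\partial_A)\ell_{\beta,\gamma}=\beta\ell_{\beta,\gamma}$, integration by parts gives
$$E_{\beta,\gamma}(\phi'-\phi)=\eta\beta\int G\,\ell_{\beta,\gamma}\,ds\,dU.\qquad∎$$

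**Lemma A.2.** *Fix $i\in\{1,2\}$ and suppose $u_Au_{AA}\Omega_i\ne0$. There is a linear differential operator $D[u]$ in $s$, of a fixed order $r\geq1$, such that every smooth solution of (2.2) satisfies*
$$h_U(s,u(s))=D[u]\{h(s,u(s))\}.$$
*Its coefficients are fixed polynomials in the derivatives of $u$, divided by powers of $u_A$, $u_{AA}$ and $\Omega_i$.*

*Proof.* Put $H(s,w)=h(s,u(s)+w)$. The chain rule gives
$$L_2h=H_C-u_CH_w+\tfrac12H_{ww}, \tag{A.3}$$
$$L_1h-u_A^2L_2h=H_B-u_A^2H_C+\tfrac12H_{AA}-u_A(\partial_A-P)H_w. \tag{A.4}$$
Let $g=H_w(\cdot,0)$. Write $X\equiv Y$ when $X-Y$ is a differential operator with coefficients of the stated kind applied to $H(\cdot,0)$. This relation is preserved by differentiation in $s$.

At $w=0$, (A.3) gives $H_{ww}\equiv2u_Cg$, and (A.4) gives $g_A\equiv Pg$. Differentiating (A.4) in $w$ at $w=0$ gives
$$g_B-u_A^2g_C\equiv-\tfrac12g_{AA}+u_A(\partial_A-P)(2u_Cg)\equiv Qg .$$
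Differentiate this in $A$ and substitute $g_A\equiv Pg$. The result is $2u_Au_{AA}\,g_C\equiv(P_B-u_A^2P_C-Q_A)g$. Hence
$$g_A\equiv Pg,\qquad g_B\equiv(Q+u_A^2R)g,\qquad g_C\equiv Rg. \tag{A.5}$$
Equality of mixed partial derivatives yields $\Omega_1g\equiv0$ and $\Omega_2g\equiv0$. Dividing by $\Omega_i$ gives $g\equiv0$. ∎

**Proof of Theorem 2(a).** We first change the test on both sides of its boundary without changing its power function.

Take a smooth $\vartheta(s)\in[0,1]$ supported in a small ball around $s_0$, with $\vartheta(s_0)=1$. Put $\varepsilon=\varepsilon_0\vartheta^r$ and $u_t=u+t\varepsilon$ for $|t|\le1$. For small $\varepsilon_0$, Lemma A.2 applies on the ball to every $u_t$. The coefficients of $D_t=D[u_t]$ and their derivatives are bounded uniformly in $t$ and $\varepsilon_0$.

Derivatives of $\vartheta^{2r}$ of order at most $r$ are bounded by a multiple of $\vartheta^r$. So, for small $\varepsilon_0$, the formal adjoint satisfies
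$$|D_t^*(\varepsilon^2)|\le\text{const}\cdot\varepsilon_0^2\vartheta^r\le\varepsilon/2. \tag{A.6}$$

Fix $(\beta,\gamma)$ and let $H_t(s)=\ell_{\beta,\gamma}(s,u_t(s))$. Lemma A.2 gives $\partial_tH_t=\varepsilon D_tH_t$. Multiply by $(1-|t|)\varepsilon$. Then integrate by parts, in $t$ on the left and in $s$ on the right, to obtain
$$\int_{-1}^1\!\int\{\varepsilon\operatorname{sign}(t)-(1-|t|)D_t^*(\varepsilon^2)\}H_t\,ds\,dt=0. \tag{A.7}$$

On the set $\mathcal L=\{|U-u(s)|<\varepsilon(s)\}$, put $t=(U-u)/\varepsilon$ and
$$\Delta=\operatorname{sign}(t)-(1-|t|)D_t^*(\varepsilon^2)/\varepsilon .$$
Put $\Delta=0$ elsewhere. This function does not depend on $(\beta,\gamma)$. Since $dU=\varepsilon\,dt$, (A.7) says that $\int\Delta\,\ell_{\beta,\gamma}\,ds\,dU=0$ for all $(\beta,\gamma)$. So $\phi_1=\phi-\eta\Delta/p$ has the same expectation as $\phi$ at every parameter value.

By (A.6), $\frac12\le\Delta\le\frac32$ on the part of $\mathcal L$ where $\phi=1$. Likewise, $-\frac32\le\Delta\le-\frac12$ almost everywhere on the part where $\phi=0$. For $0<\eta\le\frac13\inf_{\mathcal L}p$, the function $\phi_1$ is therefore a test, and both $p\phi_1$ and $p(1-\phi_1)$ are at least $\eta/2$ almost everywhere on $\mathcal L$. Lemma A.1 applied to $\phi_1$ completes the proof. ∎

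**Proof of Theorem 2(b).** The definition of $R$ gives $(Q+u_A^2R)_A-P_B=u_A^2\Omega_1$. The form $P\,dA+(Q+u_A^2R)\,dB+R\,dC$ is thus closed, and equals $d\log g$ for an analytic $g>0$. This $g$ satisfies (A.5) with equalities.

By (A.3) and the Cauchy–Kovalevskaya theorem, there is an analytic solution of $L_2h=0$ with $H=0$ and $H_w=g$ at $w=0$. The function $L_1h$ also solves this equation, because $L_1$ and $L_2$ commute. By (A.4) and (A.5), its Cauchy data vanish. Hence $L_1h=0$. Since $g>0$, $h$ has the sign of $U-u$ near the point.

Center the coordinates at the point, which multiplies each $\ell_{\beta,\gamma}$ by a constant. Group the Taylor series of $h$ by weighted degree, giving $A,U$ weight one and $B,C$ weight two. Each group is a polynomial solution of (2.2), and so is determined by its restriction to $B=C=0$. It is therefore a linear combination of derivatives of (2.1) in $(\gamma,\lambda)$ at zero. These derivatives are locally uniform limits of difference quotients. ∎

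## Appendix B: Proofs for Section 3

**Proof of Proposition 1.** *Step 1: the boundary.* Given $(B,C)$, and up to a sign that does not affect the law of $A$,
$$z=\frac{\sqrt{T(B-C)}}{N}\,1_N+\sqrt{\frac{TC-B}{N}}\;\omega .$$
Here $\omega$ is uniform on the unit sphere orthogonal to $1_N$, which has dimension $d=T-3\geq 1$. The function $z_N^2$ has a unique, nondegenerate maximum on this sphere, equal to $v$. The maximizer $\omega_*$ does not depend on $(B,C)$. Stars denote values at $\omega_*$. Integrating over a neighborhood of $\omega_*$ shows that $p$ is locally bounded away from zero on $\{B/T<C<B\}$.

Given $z$, we have $S\sim\mathcal N(q,V)$ with $V=z_N^2+\delta^2C$. Given $z$ and $S$, the variable $A$ is normal with mean $M=(z_N^2S+\delta^2Cq)/V$ and variance $\varsigma^2=z_N^2\delta^2C/V$. The boundary is therefore defined by
$$\int V^{-1/2}e^{-(S-q)^2/2V}\Big\{\Phi\Big(\frac{M-A}{\varsigma}\Big)-\alpha\Big\}\,d\omega=0. \tag{B.1}$$

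Put $S=1/\tau$ and $A=vS/V_*+\xi$, with $\xi$ bounded. Divide (B.1) by $\tau^d\exp\{-S^2/2V_*+Sq_*/V_*\}$, and split the integral with a smooth cutoff around $\omega_*$.

Away from $\omega_*$, the remaining exponent is at most $-c_1S^2$, and $M-A\le-c_1S$, for some $c_1>0$. The second bound makes the integrand smooth even where $z_N=0$. This part vanishes to infinite order at $\tau=0$, together with its derivatives.

Near $\omega_*$, use local coordinates $\zeta$ in which $z_N^2=v-\zeta'J\zeta+O(|\zeta|^3)$ and $q=q_*+b'\zeta+O(|\zeta|^2)$, with $J$ positive definite. Substitute $\zeta=\tau\eta$. The integrand becomes smooth up to $\tau=0$, and each of its derivatives is bounded by a polynomial in $\eta$ times $e^{-c_1|\eta|^2}$. At $\tau=0$ the weight is proportional to
$$w(\eta)=\exp\{-\eta'J\eta/2V_*^2+b'\eta/V_*\}.$$
Moreover, $\varsigma=\varsigma_*+O(\tau^2)$ and
$$M-A=\delta^2Cq_*/V_*-\xi+\tau\,\delta^2C\;\eta'\nabla\log w(\eta)+O(\tau^2).$$

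The normalized equation is thus smooth up to $\tau=0$, where it reads $\Phi\{(\delta^2Cq_*/V_*-\xi)/\varsigma_*\}=\alpha$. The implicit function theorem gives $\xi=\xi_0+\xi_1\tau+O(\tau^2)$. At $\tau=0$ and $\xi=\xi_0$, the braces in (B.1) vanish for every $\eta$, so corrections to the weight do not affect $\xi_1$. Hence
$$\xi_1=\delta^2C\,\frac{\int\eta'\nabla w\,d\eta}{\int w\,d\eta}=-\delta^2Cd .$$
Inverting the relation between $A$ and $S$ gives $S=(V_*/v)(A-\xi_0)-\xi_1/A+O(A^{-2})$. The expansion of $u=(A-S)/\delta$ follows.

*Step 2: the boundary equation.* Write $\sigma=-\delta C/v$, $u_1=-\delta Cd$ and $\pi=\sigma\sigma_C-\sigma_B/\sigma$. Then
$$P=\pi A+O(1),\qquad Q=-\tfrac12\pi^2A^2+O(A),\qquad 2u_Au_{AA}=4\sigma u_1A^{-3}+O(A^{-4}).$$
It follows that $R=\frac14cA^4+O(A^3)$ and $\Omega_1=cA^3+O(A^2)$, where
$$c=(\pi_B-\sigma^2\pi_C+\pi^2)/(\sigma u_1).$$

Put $\mu=\sqrt{B-C}$. Near $\mu=0$, $v$ is a smooth function of $(B,\mu)$ with $v>0$ and $\partial v/\partial\mu>0$. So $\sigma=\sigma_0(B)+\sigma_1(B)\mu+O(\mu^2)$ with $\sigma_0\sigma_1\ne0$. Using $\mu_B=-\mu_C=1/(2\mu)$, we find
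$$\pi=-\frac{(1+\sigma_0^2)\sigma_1}{2\sigma_0\mu}+O(1),\qquad \pi_B-\sigma^2\pi_C+\pi^2=\frac{(1+\sigma_0^2)^2\sigma_1}{4\sigma_0\mu^3}+O(\mu^{-2}).$$
Thus $c\neq0$ for small $\mu>0$. ∎

**Proof of Proposition 2.** Choose $z$ such that $\bar z\ne0$, $z_N+\delta^2(z_N-\bar z)\ne0$, and the vectors $\nabla q(z)$, $e_N$, $1_N$, $z$ are linearly independent. The last condition holds at $z=e_1$ because $N\ge4$. All three therefore hold for almost every $z$. Since $(S,\psi)$ is an invertible affine function of $(x_T,U)$, we can choose $(x_T,U)$ so that $\psi=\kappa(S,K)$.

At this point the five statistics $(A,U,B,C,\bar zx_T)$ have independent differentials. Their joint density is thus bounded away from zero nearby. By (A.1), the test rejects when $\delta\bar zx_T$ lies below a continuous function of $(s,U)$, and equality holds at the chosen point. So both $p\bar\phi$ and $p(1-\bar\phi)$ are bounded away from zero on a ball. Lemma A.1 applies. ∎

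**Proof of Proposition 3.** *Step 1: the density.* Let $j=W(1)$ and $m=\int_0^1W$, so that $A=(j^2-1)/2$ and $B=C+m^2$. Expand $W(t)=\sqrt2\sum_{i\ge1}Y_i(1-\cos i\pi t)$, with independent $Y_i\sim\mathcal N(0,(i\pi)^{-2})$. Then
$$\frac j2=\sqrt2\sum_{i\text{ odd}}Y_i,\qquad m-\frac j2=\sqrt2\sum_{i\text{ even}}Y_i,\qquad C=\sum_iY_i^2. \tag{B.2}$$
The characteristic function of $(j,m,C)$ at $(t_1,t_2,t_3)$ is a product over $i$. For every $n$, its modulus is at most a constant times
$$(1+|t_3|)^{-n}\exp\{-c_1(t_1^2+t_2^2)/(1+t_3^2)\},$$
as the first few factors show. It decreases faster than any power. So $(j,m,C)$ has a smooth density $F$, all of whose derivatives are bounded.

The density $F$ is positive for $C>0$. Indeed, the first $I\ge3$ terms of (B.2) have a positive continuous density wherever $C$ exceeds the minimum of $\sum_{i\le I}Y_i^2$ given $(j,m)$. This minimum tends to zero locally uniformly as $I\to\infty$. The remaining terms are independent of the first $I$ and tend to zero in probability.

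By symmetry, the density of $(j,B,C)$ is $\{F(j,m,C)+F(-j,m,C)\}/2m$, with $m=\sqrt{B-C}$. It is even in $j$, so it is a smooth function $f$ of $a=j^2/2\ge0$ with bounded derivatives, locally in $(B,C)$. Thus $p(A\mid B,C)$ is proportional to $a^{-1/2}f(a)$. The density $p$ is continuous and positive for $a>0$ and $0<C<B$, and
$$w(B,C):=\frac{f_a}{f}\Big|_{a=0}=\frac{F_{jj}}{F}\big(0,\sqrt{B-C},C\big).$$

*Step 2: the boundary.* Put $\xi=aU/(\delta C)$, and write the integration variable in (3.1) as $ay-\frac12$. The boundary is defined by
$$G(\xi,a):=\int_0^\infty(1\{y>1\}-\alpha)\,y^{-1/2}f(ay)\,e^{-\xi y-a^2(y-1)^2/(2\delta^2C)}\,dy=0 .$$
The function $G$ is smooth for $\xi>0$ and $a\ge0$. At $a=0$ it has the simple root $\xi=k/\delta$, and $G_a=-wG_\xi$. So $\xi=k/\delta+wa+O(a^2)$. This gives the expansion of $u$, with $u_0=\delta Cw$.

*Step 3: the boundary equation.* Let primes denote derivatives in $C$. We have
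$$u_A=-kCa^{-2}\{1+O(a^2)\},\qquad u_{AA}=2kCa^{-3}\{1+O(a^2)\},\qquad u_C=ka^{-1}+u_0'+O(a).$$
Substitution gives
$$\begin{aligned}
P&=-k^2Ca^{-3}-kCu_0'a^{-2}+O(a^{-1}),\\
Q&=-\tfrac12k^4C^2a^{-6}-k^3C^2u_0'a^{-5}+O(a^{-4}),\\
P_B-u_A^2P_C-Q_A&=-2k^4C^2a^{-7}+k^3C^2(Cu_0''-4u_0')a^{-6}+O(a^{-5}),\\
R&=\tfrac12k^2a^{-2}+k(u_0'-\tfrac14Cu_0'')a^{-1}+O(1).
\end{aligned}$$
Therefore $\Omega_1=R_A-P_C=\frac54kCu_0''a^{-2}+O(a^{-1})$.

*Step 4: $u_0$ is not affine in $C$.* Suppose that $u_0''$ vanishes identically. Then $u_0=a_1(B)+a_2(B)C$ with $a_1,a_2$ continuous on $(0,\infty)$. So $u_0$ is bounded on $\{B=1+C,\ 0<C\le1\}$, that is,
$$C\,|F_{jj}(0,1,C)|\le\text{const}\cdot F(0,1,C),\qquad 0<C\le1. \tag{B.3}$$

Tilting by $e^{-\theta^2C/2}$ leaves the $Y_i$ independent and normal, with variances $(i^2\pi^2+\theta^2)^{-1}$. By (B.2),
$$\int_0^\infty e^{-\theta^2C/2}F(j,m,C)\,dC=\frac1{4\pi}\Big(\frac{\theta}{v_1v_2\sinh\theta}\Big)^{1/2}\exp\Big\{-\frac{j^2}{8v_1}-\frac{(m-j/2)^2}{2v_2}\Big\},$$
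where $v_1=\tanh(\theta/2)/(2\theta)$ and $v_2=\coth(\theta/2)/(2\theta)-\theta^{-2}$.

Let $\Lambda(\theta)$ be the value of this transform at $(j,m)=(0,1)$. Its second derivative in $j$ at that point is $\chi\Lambda$, with $\chi=(v_2^{-2}-v_1^{-1}-v_2^{-1})/4$. As $\theta\to\infty$, we have $d\log\Lambda/d\theta\to-\frac32$ and $\chi\sim\theta^2$, while $d\chi/d\theta$ is of order $\theta$. Hence
$$\int_0^\infty Ce^{-\theta^2C/2}F_{jj}(0,1,C)\,dC=-\frac1\theta\frac{d}{d\theta}(\chi\Lambda)\sim\frac32\,\theta\Lambda .$$
By (B.3), the integral over $(0,1]$ is at most a constant times $\Lambda$ in absolute value. The integral over $(1,\infty)$ is at most a constant times $e^{-\theta^2/2}$, which is $o(\Lambda)$. This is a contradiction. ∎

**Proof of Theorem 3.** Let $\rho\ne0$, so that we may take $\delta>0$. If $T<\infty$, choose $(B,C)$ with $c(B,C)\ne0$ and take $A$ large. If $T=\infty$, choose $(B,C)$ with $u_0''\ne0$ and take $A+\frac12$ small and positive. By Propositions 1 and 3 and their proofs, Assumption B holds at this point and $\Omega_1\ne0$. Theorem 2(a) gives strict domination.

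Let $\rho=0$. The UMPCU test is then $\phi=1\{U/\sqrt C>\Phi^{-1}(1-\alpha)\}$. Consider the integrated risk
$$\mathcal R(\phi)=\alpha\int_0^\infty E_{\beta,0}(1-\phi)\,d\beta+(1-\alpha)\int_{-\infty}^0E_{\beta,0}\phi\,d\beta .$$
For the UMPCU test it is a constant times $E_{0,0}C^{-1/2}$. This is finite, because $C$ exceeds a multiple of a $\chi^2_2$ variable.

Suppose $\phi'$ is at least as good as $\phi$ at every parameter value. Then
$$0\ge \mathcal R(\phi')-\mathcal R(\phi)=E_{0,0}\Big[(\phi-\phi')\sqrt{2\pi/C}\;e^{U^2/2C}\{\Phi(U/\sqrt C)-1+\alpha\}\Big].$$
The integrand is nonnegative, and it is almost surely positive where $\phi'\ne\phi$. So $\phi'=\phi$ almost surely, and $\phi$ is admissible. ∎
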